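# Near-Optimal Linear Relaying for Cooperative Over-the-Air Model Aggregation on Every Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays allow devices with weak channels to take part in over-the-air federated learning (FL). In the two-phase scheme of Lin, Liu, and Zhang, $K$ devices, $N$ half-duplex relays, and an access point multiply their signals by complex scalars. We determine how far linear processing can improve the resulting mean-square error (MSE). We allow every linear scheme on the same two phases, with any block length and with common randomness. We assume uncorrelated proper complex symbols, perfect channel knowledge, and average power constraints. For every channel realization, we characterize the optimal MSE within a factor $O(N^2)$ that does not depend on the number of devices, the powers, or the aggregation weights. A load-balancing algorithm produces both a scheme of block length two and the lower bound that certifies it. With one relay, scalar relaying is optimal in this class up to an absolute constant. With any fixed $N\ge2$, the best scalar design loses a factor $\Theta(K)$ in the worst case. We also show that strengthening device-relay links can multiply the optimal linear MSE by $\Omega(K)$.

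## I. Introduction

In each round of federated learning (FL), an access point (AP) needs a weighted sum of the devices' model updates. Over-the-air computation [2] lets the wireless channel form this sum. Its accuracy depends on how well the weakest devices can align their signals with the others. Without relays, the optimal transmit and receive scalars of a single-antenna system are known in closed form [3], [4].

Several works add amplify-and-forward (AF) relays. The diversity order of relay selection is studied in [5]. Tang *et al.* [6] divide the devices into a direct group and a relayed group, and observe that the relay power grows with the size of the latter. Wang *et al.* [7] design a network of several relays without direct links, and [8] considers device scheduling. Lin, Liu, and Zhang [1] combine several relays with direct transmission in both phases. They minimize the mean-square error (MSE) by alternating optimization, and give sufficient conditions for one relay to improve on channel inversion without relays. Neither [1] nor [7] bounds the distance to the global optimum. We know of no such guarantee for multi-relay aggregation, even among scalar designs.

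More is known for multicasting. Fixed beamformers can lose a factor linear in the number of users against the semidefinite relaxation [9]. Wu, Ma, and So [11] obtain a constant rate gap by using random time-varying beamformers, which they also combine with the Alamouti code [10]. These ideas have been carried over to multicast relays [12], [13], and a related code gives receive diversity in over-the-air computation [14]. In multicast relaying, however, the signal entering a relay does not depend on the relay weights, so the power constraints relax to linear ones. In aggregation, each device inverts its end-to-end channel. The power entering each relay then depends on the weights of all relays, and a lower bound must account for this coupling.

We prove such a bound and match it. All results concern linear schemes in the two-phase model of Section II. Our contributions are the following.

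- **A characterization for every channel.** We define a quantity $\nu^\star$ from the channel magnitudes. We prove that the optimal linear MSE lies between $\nu^\star/(256N^2)$ and $3\nu^\star$. The exponent $2$ cannot be lowered for $\nu^\star$.
- **An algorithm with a global guarantee.** We find a scheme whose MSE is at most $1024N^2$ times that of any linear scheme, and at most $1024N$ times the global optimum of the problem in [1]. The running time is linear in $K$, up to logarithmic factors.
- **The worst-case loss of scalar relaying.** The best design of the form in [1] is within an absolute constant of the linear optimum when $N=1$. For each fixed $N\ge2$, its worst-case loss is $\Theta(K)$.

The random Alamouti weights in our scheme are adapted from [11], [12], and the division into direct and relayed devices follows [6]. The main new ingredients are the load-balancing formulation and the converse for arbitrary block length.

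Section II gives the model. Section III proves the characterization and presents the algorithm. Section IV analyzes scalar relaying, Section V gives extremal examples, and Section VI concludes.

*Notations:* We identify $\mathbb C^d$ with $\mathbb R^{2d}$, with real inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. For a possibly random real-linear map $X$ on this space,
$$\|X\|^2\triangleq\frac1{2d}\,\mathbb E\operatorname{tr}(X^TX),$$
and $\|X\|_{\rm op}$ is its operator norm. A complex number also denotes the map that multiplies by it. We write $(a)_+=\max\{a,0\}$.

## II. System Model and Problem Formulation

### A. System Model

We use the single-antenna network of [1]. The channels from device $k$ to the AP, from device $k$ to relay $n$, and from relay $n$ to the AP are $h_k$, $g_{kn}$, and $f_n$. They are fixed and known. Each device has power $P_0$ in each phase, each relay has power $P_r$, and all noises are independent $\mathcal{CN}(0,\sigma^2)$. Define the link signal-to-noise ratios (SNRs)
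$$\alpha_k=\frac{P_0|h_k|^2}{\sigma^2},\qquad \gamma_{kn}=\frac{P_0|g_{kn}|^2}{\sigma^2},\qquad \Gamma_n=\frac{P_r|f_n|^2}{\sigma^2}.$$
By rescaling the channels, we take $P_0=P_r=\sigma^2=1$.

Device $k$ holds $\mathbf s_k\in\mathbb C^d$. The real and imaginary parts of all entries of all $\mathbf s_k$ are uncorrelated, with mean zero and variance $1/2$. The AP wants $\sum_k\rho_k\mathbf s_k$, where $\rho_k>0$. Scaling all weights by $c$ scales every optimal MSE by $c^2$, so we do not require the weights to sum to one.

### B. Linear Cooperative Model Aggregation

A *linear scheme* consists of a block length $d$ and real-linear maps $A_{k,1},A_{k,2},B_n,C_1,C_2$ on $\mathbb C^d$. The maps may depend on all channels and on a common random seed that is independent of the symbols and noises. Each phase takes $d$ channel uses. In the first phase, relay $n$ and the AP receive
$$\mathbf r_n=\sum_k g_{kn}A_{k,1}\mathbf s_k+\mathbf z_{r,n},\qquad \mathbf y_1=\sum_kh_kA_{k,1}\mathbf s_k+\mathbf z_1 .$$
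In the second phase, the AP receives
$$\mathbf y_2=\sum_nf_nB_n\mathbf r_n+\sum_kh_kA_{k,2}\mathbf s_k+\mathbf z_2 ,$$
and it outputs $C_1\mathbf y_1+C_2\mathbf y_2$. This class includes time sharing, filtering at the relays, and distributed space-time coding [15] with this number of channel uses.

Put $V_n=C_2f_nB_n$ and
$$E_k=C_1h_kA_{k,1}+C_2h_kA_{k,2}+\sum_nV_ng_{kn}A_{k,1}-\rho_kI. \tag{1}$$
The MSE per symbol is
$$\mathrm{MSE}=\sum_k\|E_k\|^2+\|C_1\|^2+\|C_2\|^2+\sum_n\|V_n\|^2. \tag{2}$$
The power constraints, averaged over the block and the seed, are
$$\|A_{k,1}\|\le1,\qquad \|A_{k,2}\|\le1,\qquad \sum_k\|B_ng_{kn}A_{k,1}\|^2+\|B_n\|^2\le1. \tag{3}$$

Let $e_{\rm lin}$ be the infimum of (2) subject to (3) over all linear schemes. A *scalar design* has $d=1$ and uses deterministic complex scalars. Let $e_{\rm sc}$ be the infimum over scalar designs. This is exactly the optimal value of [1, Problem (23)], and $e_{\rm lin}\le e_{\rm sc}$.

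### C. Problem Formulation

We compare $e_{\rm lin}$ with a problem in $N+1$ positive variables. These are an error level $\nu$ and a vector $\mathbf x$, where $x_n$ is the power gain from the input of relay $n$ to the output of the AP. The *stragglers* at level $\nu$ are
$$\mathcal S_\nu=\{k:\nu\alpha_k<\rho_k^2\}.$$
Define
$$Y_k=\sum_nx_n\gamma_{kn},\qquad p_{kn}=\frac{x_n\gamma_{kn}}{\max\{Y_k,2\rho_k^2\}},\qquad \ell_n=\sum_{k\in\mathcal S_\nu}\rho_k^2p_{kn}. \tag{4}$$
Here $Y_k$ is the total relayed gain of device $k$, $p_{kn}$ is the share carried by relay $n$, and $\ell_n$ is the *load* of that relay. Note that $\sum_np_{kn}\le1$.

The *unserved* stragglers are $\mathcal U=\{k\in\mathcal S_\nu:Y_k<2\rho_k^2\}$. The cost of relay $n$ and the unserved weight are
$$\varphi_n=Nx_n+\frac{2\ell_n}{\max\{\Gamma_n,1/N\}},\qquad u=\sum_{k\in\mathcal U}\rho_k^2. \tag{5}$$
Call $(\nu,\mathbf x)$ *feasible* if $u\le\nu$ and $\varphi_n\le\nu$ for all $n$. Finally, let
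$$\nu^\star=\inf\{\nu:(\nu,\mathbf x)\text{ is feasible for some }\mathbf x\}. \tag{6}$$

## III. Load Balancing for MSE Minimization

We show that small relay costs give a scheme, and that large relay costs with a large unserved weight give a lower bound. We then find a vector $\mathbf x$ whose costs satisfy both requirements.

### A. Constructing a Scheme for Given $(\nu,\mathbf x)$

**Proposition 3.1.** *If $\varphi_n\le\nu$ for all $n$, then a linear scheme with $d=2$ satisfies (3) and has MSE at most $2\nu+u$.*

*Proof:* Identify $(s_1,s_2)\in\mathbb C^2$ with the quaternion $s_1+s_2\mathsf j$. A complex channel then acts by left multiplication. Left multiplication by any quaternion $q$ is $|q|$ times an orthogonal map, and all maps below are of this form.

From the seed, draw independent isotropic Gaussian quaternions $w_n$ with mean zero and $\mathbb E|w_n|^2=x_n$. Put $\theta_k=\sum_nw_ng_{kn}$. Call relay $n$ *active* if $\Gamma_n\ge1/N$, and *idle* otherwise. Set $C_2=\sqrt\nu$ and
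$$
\begin{aligned}
A_{k,2}&=\rho_k/(\sqrt\nu\,h_k)&&\text{for }k\notin\mathcal S_\nu,\\
A_{k,1}&=\rho_k\theta_k^{-1}&&\text{for }k\in\mathcal S_\nu\setminus\mathcal U,\\
B_n&=f_n^{-1}w_n/\sqrt\nu&&\text{for active }n.
\end{aligned}\tag{7}
$$
All other maps, including $C_1$, are zero.

Fix $k\in\mathcal S_\nu\setminus\mathcal U$ and a set $\mathcal T$ of relays. Write $\xi=\sum_{n\in\mathcal T}w_ng_{kn}$ and $p=\sum_{n\in\mathcal T}p_{kn}$. The variable $4|\theta_k|^2/Y_k$ is chi-square with four degrees of freedom, so its reciprocal has mean $1/2$. The centered Gaussian $\xi-p\theta_k$ is independent of $\theta_k$ and has second moment $p(1-p)Y_k$. Therefore
$$\mathbb E\frac1{|\theta_k|^{2}}=\frac2{Y_k},\qquad \mathbb E\frac{|\xi|^2}{|\theta_k|^2}=p^2+2p(1-p)\le2p. \tag{8}$$

A direct device uses power $\rho_k^2/(\nu\alpha_k)\le1$, and a relayed device uses power $2\rho_k^2/Y_k\le1$. By (8) with $\mathcal T=\{n\}$, an active relay uses power at most
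$$\frac{x_n+2\ell_n}{\nu\Gamma_n}\le\frac{\varphi_n}{\nu}\le1 .$$

We have $E_k=0$ for direct devices and $\|E_k\|=\rho_k$ for unserved devices. For a relayed device, $E_k=-\rho_k\xi\theta_k^{-1}$ with $\mathcal T$ the set of idle relays. Hence
$$\mathrm{MSE}\le\nu+u+\sum_{n\text{ active}}x_n+\sum_{n\text{ idle}}2\ell_n. \tag{9}$$
Each relay contributes at most $\varphi_n/N\le\nu/N$ to the last two sums. ∎

*Remark 3.1:* Given $(\nu,\mathbf x)$ and the seed, each transmitter needs only its own outgoing channels. The seed can also be removed. By Carathéodory's theorem, a finite mixture of seed values gives the same MSE and powers, and time sharing over a long block approximates this mixture arbitrarily well. The transmit covariances in such a block are diagonal. If every transmitter applies a unitary discrete Fourier transform and every receiver inverts it, the expected-power constraints hold in each channel use.

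### B. Bounding All Linear Schemes for Given $(\nu,\mathbf x)$

**Proposition 3.2.** *If $\varphi_n\ge\nu/2$ for all $n$ and $u>\nu$, then*
$$e_{\rm lin}\ge\frac{\nu}{256N^2},\qquad e_{\rm sc}\ge\frac{\nu}{256N}.$$

*Proof:* See Appendix A. ∎

The difficulty is that a block scheme can use different gains in different directions of the signal space, and the maps $V_n$ need not commute. The proof whitens these maps jointly and assigns each relay a leverage score. Roughly, the score is the fraction of directions in which that relay exceeds its nominal gain $x_n$ by more than the other relays exceed theirs. In those directions it carries at least its nominal load, so the power and noise budgets force the score to be small. When the scores have a small sum, the devices in $\mathcal U$ lack the power to reach the AP.

### C. Balancing $\mathbf x$ for Given $\nu$

The procedure BALANCE($\nu$) starts from $x_n=\nu/N$ for all $n$. While some relay has $\varphi_n>\nu$, it halves $x_n$ for one such relay. Such monotone updates are familiar from matrix scaling [16] and power control [17]. Put
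$$T=2+\sum_k\alpha_k+\sum_{k,n}\gamma_{kn},\qquad L=\log_2(KT).$$

**Lemma 3.1.** *BALANCE($\nu$) stops after at most $N\lceil L\rceil$ halvings. Its output satisfies $\nu/2\le\varphi_n\le\nu$ for all $n$.*

*Proof:* Initially, $\varphi_n\ge\nu$. Halving $x_n$ does not increase any denominator in (4). Thus $\varphi_n$ falls by at most a factor of two, and no other cost falls. The lower bound $\nu/2$ is therefore preserved.

Since $\rho_k^2p_{kn}\le x_n\gamma_{kn}/2$, we have $\varphi_n\le Nx_n(1+\sum_k\gamma_{kn})\le Nx_nT$. After $\lceil L\rceil$ halvings of $x_n$, this is at most $\nu$ whatever the other coordinates are. ∎

Say that $\nu$ *passes* if the output of BALANCE($\nu$) has $u\le\nu$, and that it *fails* otherwise. Proposition 3.1 applies at a passing level, and Proposition 3.2 applies at a failing level.

**Theorem 3.1.** *In the model of Section II, for all $K$, $N$, weights, and channels,*
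$$\frac{\nu^\star}{256N^2}\le e_{\rm lin}\le3\nu^\star,\qquad e_{\rm sc}\ge\frac{\nu^\star}{256N}. \tag{10}$$

*Proof:* Every feasible pair gives MSE at most $3\nu$ by Proposition 3.1. Every $\nu<\nu^\star$ fails, since a passing level gives a feasible pair. Apply Proposition 3.2 and let $\nu\uparrow\nu^\star$. ∎

### D. Computational Complexity

> **Algorithm 1: Load balancing with bisection**
> 1. Set $\nu_-=\max_k\rho_k^2/T$ and $\nu_+=\sum_k\rho_k^2$.
> 2. While $\nu_+>\frac43\nu_-$, test $\nu=\sqrt{\nu_-\nu_+}$. Set $\nu_+=\nu$ if it passes, and $\nu_-=\nu$ if it fails.
> 3. Output the scheme (7) for $\nu_+$ and the vector returned by BALANCE($\nu_+$).

**Theorem 3.2.** *Algorithm 1 uses $O(KN^2L\log(2L))$ real arithmetic operations, including square roots. Its output satisfies (3) and*
$$\mathrm{MSE}\le1024\min\{N^2e_{\rm lin},\,Ne_{\rm sc}\}.$$

*Proof:* The initial $\nu_+$ passes because $u\le\sum_k\rho_k^2$. At the initial $\nu_-$, a device of largest weight is a straggler. It is unserved because $x_n\le\nu_-$ for all $n$. Its squared weight exceeds $\nu_-$, so this level fails.

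Bisection keeps one passing and one failing endpoint. The final MSE is at most $3\nu_+\le4\nu_-$, and Proposition 3.2 gives the guarantee. Initially $\nu_+/\nu_-\le2^L$, so there are $O(\log(2L))$ tests. Each test has $O(NL)$ steps of cost $O(KN)$. ∎

## IV. Performance Analysis of Scalar Relaying

### A. The Single-Relay Scenario

For $N=1$, omit the relay index and define
$$G(\nu)=\sum_{k:\ \nu\max\{\alpha_k,\gamma_k\}<\rho_k^2}\rho_k^2+\frac1{1+\Gamma}\sum_{k:\ \nu\alpha_k<\rho_k^2}\rho_k^2 ,\qquad \nu_1=\inf\{\nu>0:G(\nu)\le\nu\}.$$

**Theorem 4.1.** *If $N=1$, then for all weights and channels,*
$$e_{\rm sc}\le768\,e_{\rm lin},\qquad \frac{\nu_1}{768}\le e_{\rm lin}\le e_{\rm sc}\le18\,\nu_1 .$$
*The upper bounds remain valid for scalar designs restricted to $C_1=0$.*

*Proof:* See Appendix B. ∎

The analysis in [1, Theorem 4.1] imposes $C_1=0$ for tractability. Theorem 4.1 shows that this restriction costs only a constant, even against block schemes. It also describes the value of a relay position up to a constant. A device that reaches neither the AP nor the relay costs its full squared weight. A device that reaches only the relay costs a fraction $1/(1+\Gamma)$ of it.

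### B. The Multi-Relay Scenario

**Theorem 4.2.** *Let $K\ge2$ and $N\ge2$. With the supremum taken over all weights and channels,*
$$\frac K{204}\le\sup\frac{e_{\rm sc}}{e_{\rm lin}}\le2304\,KN^2\ln(4N).$$
*The lower bound holds with equal weights.*

*Proof:* See Appendix C. ∎

Thus, for fixed $N\ge2$, linear processing can improve the global optimum of [1] by a factor of order $K$, and never by more. The improvement uses the same channel uses and power budgets.

## V. Extremal Examples

All examples have $h_k=0$, so every device is a straggler. Links that are not listed are zero. Every $\rho_k$ is at least one, so a feasible pair with $\nu<1$ must have $\mathcal U=\emptyset$.

### A. Stronger Links Can Increase the Error

**Proposition 5.1.** *For $N=2$, $K\ge2$, and unit weights, there is a network with $e_{\rm lin}\le12/K$ in which increasing some device-relay gains gives $e_{\rm lin}\ge1/1024$.*

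*Proof:* Take $\Gamma_1=K^2$, $\Gamma_2=K$, $\gamma_{K2}=K$, and $\gamma_{k1}=K$ for $k<K$. With $x_1=x_2=2/K$, we have $u=0$ and $\varphi_1,\varphi_2\le6/K$. Proposition 3.1 gives $e_{\rm lin}\le12/K$.

Now raise $\gamma_{k2}$ to $K^2$ for $k<K$. Suppose $(\nu,\mathbf x)$ is feasible with $\nu<1$. Then $x_1<1/2$, and serving device $K$ requires $x_2\ge2/K$. Hence $p_{k2}\ge4/5$ for every $k$, which gives $\varphi_2\ge8/5$, a contradiction. So $\nu^\star\ge1$, and (10) applies. ∎

The second relay must amplify for one device, and is then forced to forward all the others. Consequently, any lower bound on $e_{\rm lin}$ that is nonincreasing in the link gains is loose by a factor $\Omega(K)$ on some network.

### B. Dependence on the Number of Relays

**Proposition 5.2.**

1. *For every $N=3M$ with $M\ge2$, some network has $\nu^\star\ge N^2e_{\rm lin}/72$.*
2. *For every $N$, some network has $\nu^\star\ge Ne_{\rm sc}$.*
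3. *For every $N$, there are two networks with the same weights and channel magnitudes whose values of $e_{\rm lin}$ differ by a factor of at least $N/4$.*

*Proof:* See Appendix D. ∎

Both exponents of $N$ in (10) are therefore exact. Any other characterization based on channel magnitudes must also leave a gap of at least $N/4$.

## VI. Conclusions

We characterized the optimal error of two-phase linear cooperative aggregation within a factor $O(N^2)$ on every channel. One load-balancing procedure supplies both the scheme and the converse. Scalar relaying is order-optimal among linear schemes with one relay, and can lose a factor of order $K$ with two.

The constants are worst-case bounds and have not been optimized. We make no claim that Algorithm 1 outperforms alternating optimization on typical small networks. The converse does not cover nonlinear relaying or a first phase with more signal dimensions than the source. It also remains open whether another efficiently computable quantity can reduce the factor $N^2$.

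## Appendix A: Proof of Proposition 3.2

Put $\Lambda=N^2$ for a general linear scheme and $\Lambda=N$ for a scalar design. Suppose that a scheme satisfies (3) and has MSE $D\le\nu/(256\Lambda)$. We derive a contradiction. Write
$$A_k=A_{k,1},\qquad \eta_k=\|E_k\|,\qquad \beta_{kn}=\|B_ng_{kn}A_k\|,\qquad \delta=\frac{\|C_1\|+\|C_2\|}{\sqrt\nu}.$$
By (2) and (3), $\sum_k\beta_{kn}^2\le1$ and $\delta\le\sqrt2/16$. Write $g_{kn}=\sqrt{\gamma_{kn}}\,\omega_{kn}$ with $|\omega_{kn}|=1$.

**Step 1: Joint whitening.** Let $\mathsf i$ be the real matrix of multiplication by $\sqrt{-1}$. For each value of the seed, define
$$W=\sum_n\frac8{x_n}\left(V_n^TV_n+\mathsf i^TV_n^TV_n\mathsf i\right),\qquad J=(I+W)^{-1/2},\qquad Q_n=\sqrt{\frac8{x_n}}\,V_nJ .$$
Since $\mathsf i^TW\mathsf i=W$, both $W$ and $J$ commute with complex scalars. Thus
$$\sum_n\left(Q_n^TQ_n+\mathsf i^TQ_n^TQ_n\mathsf i\right)=I-J^2. \tag{11}$$
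Put $\varepsilon_n=\|Q_n\|^2$ and $\varepsilon=\sum_n\varepsilon_n$. Taking traces in (11), and using $\|J\|_{\rm op}\le1$, gives
$$\|J\|^2=1-2\varepsilon,\qquad x_n\varepsilon_n\le8\|V_n\|^2. \tag{12}$$

For a general scheme, set $\kappa_n=1$. For a scalar design, $Q_n$ is a deterministic complex scalar, and we set $\kappa_n=\sqrt{\varepsilon_n}$. In both cases,
$$\|Q_n\|_{\rm op}\le\kappa_n\le1,\qquad \sum_n\kappa_n\le\sqrt\Lambda. \tag{13}$$

If $|\omega|=1$, then $|Q_n\omega v|^2\le|Q_nv|^2+|Q_n\mathsf iv|^2$ for every vector $v$. Hence (11) implies $\sum_n|Q_n\omega_{kn}v|^2\le|v|^2$. Also,
$$V_ng_{kn}A_k=\sqrt{x_n\gamma_{kn}/8}\;Q_n\omega_{kn}J^{-1}A_k. \tag{14}$$
Define $X_k=\sqrt{Y_k/8}\,J^{-1}A_k$. Applying Cauchy–Schwarz over $n$ to (14) gives
$$\Big|\sum_nV_ng_{kn}A_ks\Big|\le|X_ks|\qquad\text{for every }s\in\mathbb R^{2d}. \tag{15}$$

**Step 2: An inequality for each straggler.** Fix $k\in\mathcal S_\nu$. Take a singular value decomposition $X_ks_j=\lambda_jv_j$, $1\le j\le2d$, chosen measurably in the seed. Since $X_k$ is square, both $\{s_j\}$ and $\{v_j\}$ are orthonormal bases. Write $\operatorname{av}$ for $\frac1{2d}\mathbb E\sum_j$.

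Apply (1) to $s_j$ and take the inner product with $s_j$. By (15),
$$\rho_k\le\lambda_j+\sum_{i=1}^2\left|\langle s_j,C_ih_kA_{k,i}s_j\rangle\right|+|E_ks_j|. \tag{16}$$
By Cauchy–Schwarz and (3), the average of the middle term is at most $\sqrt{\alpha_k}(\|C_1\|+\|C_2\|)$. This is at most $\delta\rho_k$ because $k\in\mathcal S_\nu$.

Let $H$ be a random map with $\|H\|_{\rm op}\le\kappa$ for a constant $\kappa\le1$. Multiply (16) by $|Hv_j|^2$ and average. Use $|Hv_j|^2\le\kappa$ in the middle term and $|Hv_j|^2\le|Hv_j|$ in the last term. This gives
$$\rho_k\|H\|^2\le\operatorname{av}\langle Hv_j,HX_ks_j\rangle+\kappa\delta\rho_k+\|H\|\,\eta_k. \tag{17}$$

**Step 3: The total leverage is small.** Suppose $k\in\mathcal S_\nu$ and $p_{kn}>0$. Take $H=Q_n\omega_{kn}$. By (14),
$$HX_k=\sqrt{\frac{Y_k}{x_n\gamma_{kn}}}\;C_2f_nB_ng_{kn}A_k .$$
Since $p_{kn}\le x_n\gamma_{kn}/Y_k$, Cauchy–Schwarz gives
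$$\sqrt{p_{kn}}\,\operatorname{av}\langle Hv_j,HX_ks_j\rangle\le\|C_2^TH\|\sqrt{\Gamma_n}\,\beta_{kn}\le\kappa_n\|C_2\|\sqrt{\Gamma_n}\,\beta_{kn}.$$
Let $\zeta_n=(\varepsilon_n-\kappa_n\delta)_+$. Then (17) yields
$$\zeta_n\rho_k\sqrt{p_{kn}}\le\kappa_n\|C_2\|\sqrt{\Gamma_n}\,\beta_{kn}+\sqrt{\varepsilon_np_{kn}}\;\eta_k ,$$
which also holds when $p_{kn}=0$.

Put $R_n=\sum_{k\in\mathcal S_\nu}p_{kn}\eta_k^2$. Taking Euclidean norms over $k\in\mathcal S_\nu$ gives
$$\zeta_n\sqrt{\ell_n}\le\kappa_n\|C_2\|\sqrt{\Gamma_n}+\sqrt{\varepsilon_nR_n}.$$
This inequality and (12) control the two parts of the cost $\varphi_n$:
$$\zeta_n\sqrt{\frac{2\ell_n}{\max\{\Gamma_n,1/N\}}}\le\sqrt2\,\kappa_n\|C_2\|+\sqrt{2N\varepsilon_nR_n},\qquad \zeta_n\sqrt{Nx_n}\le\sqrt{8N\varepsilon_n}\,\|V_n\| .$$
By the triangle inequality in $\mathbb R^2$,
$$\zeta_n\sqrt{\varphi_n}\le\sqrt2\,\kappa_n\|C_2\|+\sqrt{8N\varepsilon_n\left(R_n+\|V_n\|^2\right)} .$$
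Now use $\varphi_n\ge\nu/2$ and $\varepsilon_n\le\zeta_n+\kappa_n\delta$ to obtain
$$\varepsilon_n\sqrt\nu\le\kappa_n\left(\|C_1\|+3\|C_2\|\right)+4\sqrt{N\varepsilon_n\left(R_n+\|V_n\|^2\right)}. \tag{18}$$

Let $D'=\sum_k\eta_k^2+\sum_n\|V_n\|^2$, so that $D=\|C_1\|^2+\|C_2\|^2+D'$. Since $\sum_np_{kn}\le1$, we have $\sum_n(R_n+\|V_n\|^2)\le D'$. Sum (18) over $n$, and use (13), $N\le\Lambda$, and Cauchy–Schwarz twice:
$$\varepsilon\sqrt\nu\le\sqrt\Lambda\left(\|C_1\|+3\|C_2\|+4\sqrt{\varepsilon D'}\right)\le\sqrt{\Lambda(10+16\varepsilon)D}.$$
Hence $256\varepsilon^2\le10+16\varepsilon$, which forces $\varepsilon<1/4$. By (12), $\|J\|>1/\sqrt2$.

**Step 4: The unserved devices are misaligned.** Let $k\in\mathcal U$, and take $H=J$ and $\kappa=1$ in (17). We have $JX_k=\sqrt{Y_k/8}\,A_k$ and $Y_k<2\rho_k^2$. So the first term on the right of (17) is at most $\rho_k\|J\|/2$. Therefore
$$\frac{\eta_k}{\rho_k}\ge\|J\|-\frac12-\frac{\delta}{\|J\|}\ge\frac1{\sqrt2}-\frac12-\frac18>\frac1{16}.$$
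It follows that $D\ge\sum_{k\in\mathcal U}\eta_k^2\ge u/256>\nu/256$. This contradicts $D\le\nu/(256\Lambda)$. ∎

## Appendix B: Proof of Theorem 4.1

Let $(\nu,\mathbf x)$ be feasible. Use (7) with $d=1$ and the deterministic weight $w=\sqrt x$. Then $|\theta_k|^2=Y_k$, so the two expectations in (8) are at most $2/Y_k$ and $2p$. The rest of the proof of Proposition 3.1 is unchanged. It gives a scalar design with $C_1=0$ and MSE at most $3\nu$. Thus $e_{\rm sc}\le3\nu^\star\le768\,e_{\rm lin}$.

It remains to show that $\nu_1/3\le\nu^\star\le6\nu_1$.

Suppose $G(\nu)\le\nu$, and consider the level $6\nu$ with $x=2\nu$. Every unserved device appears in the first sum of $G(\nu)$, so $u\le\nu$. The second sum gives $\ell\le(1+\Gamma)\nu$, so $\varphi\le2\nu+4\nu$. The pair is feasible, and hence $\nu^\star\le6\nu_1$.

Conversely, suppose $(\nu,x)$ is feasible. Since $x\le\nu$, every device in the first sum of $G(\nu)$ is unserved, and that sum is at most $\nu$. Every served straggler has share one. Therefore
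$$\sum_{k\in\mathcal S_\nu}\rho_k^2\le u+\ell\le\nu+\frac\nu2\max\{\Gamma,1\}\le\frac32(1+\Gamma)\nu .$$
Since $G$ is nonincreasing, $G(3\nu)\le G(\nu)\le3\nu$. Hence $\nu_1\le3\nu^\star$. ∎

## Appendix C: Proof of Theorem 4.2

**Upper bound.** We use Gaussian rounding, as in [9]. Let $(\nu,\mathbf x)$ be feasible, and let $\mathcal R=\mathcal S_\nu\setminus\mathcal U$. Draw independent complex weights $w_n\sim\mathcal{CN}(0,2Kx_n)$, and put $\theta_k=\sum_nw_ng_{kn}$. Define
$$Z=\sum_{n\text{ active}}|w_n|^2+\sum_{k\in\mathcal R}\frac{2\rho_k^2}{Y_k}\Big|\sum_{n\text{ idle}}w_ng_{kn}\Big|^2 .$$
The estimate following (9) gives $\mathbb EZ\le2K\nu$. Each of the following events fails with probability at most $1/4$:

1. $|\theta_k|^2\ge Y_k/2$ for all $k\in\mathcal R$.
2. $|w_n|^2\le2Kx_n\ln(4N)$ for all $n$.
3. $Z\le8K\nu$.

The first two bounds follow from the exponential distribution and a union bound. The third is Markov's inequality. Fix an outcome for which all three events hold.

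Use the scalars in (7), with $\sqrt\nu$ replaced by $C_2=\sqrt{2K\ln(4N)\nu}$ and with the same device sets. Direct devices satisfy (3) because $C_2^2\ge\nu$. Relayed devices satisfy (3) because $|\theta_k|^2\ge Y_k/2\ge\rho_k^2$. An active relay uses power
$$\frac{|w_n|^2}{C_2^2\Gamma_n}\Big(1+\sum_{k\in\mathcal R}\frac{\gamma_{kn}\rho_k^2}{|\theta_k|^2}\Big)\le\frac{x_n+2\ell_n}{\nu\Gamma_n}\le1 .$$
The MSE is at most $C_2^2+Z+u\le9K\ln(4N)\nu$. Thus $e_{\rm sc}\le9K\ln(4N)\nu^\star$, and (10) gives the upper bound.

**Lower bound.** Relays whose channels are all zero affect neither optimum, so it suffices to treat $N=2$. We choose channels that cover all directions, in the spirit of the multicast gap examples of [9].

Take $\rho_k=1$, $h_k=0$, and $\Gamma_1=\Gamma_2=K^2$. Let $m=\lfloor\sqrt{K/2}\rfloor$, so that $2m^2\le K\le8m^2$. Divide the square $[-1,1]^2\subset\mathbb C$ into $m^2$ equal squares. For each center $z$, create two devices with relay channels $m(1,z)$ and $m(z,1)$. Repeat channels to obtain $K$ devices.

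Consider any scalar design, and let $w=(V_1,V_2)\in\mathbb C^2$. By symmetry, assume $|V_2|\ge|V_1|$. If $w\ne0$, some center $z$ lies within $\sqrt2/m$ of $-V_1/V_2$. The device with channel $m(1,z)$ then has end-to-end gain of magnitude at most $\sqrt2\,|w|$. The same is true if $w=0$. By (2) and (3),
$$\mathrm{MSE}\ge\left(1-\sqrt2\,|w|\right)_+^2+|w|^2\ge\frac13 .$$

On the other hand, $x_1=x_2=2/m^2$ gives $u=0$ and $\varphi_n\le4/m^2+2/K\le34/K$. Proposition 3.1 gives $e_{\rm lin}\le68/K$. Hence $e_{\rm sc}/e_{\rm lin}\ge K/204$. ∎

## Appendix D: Proof of Proposition 5.2

**Part 1.** There are devices $0,1,\dots,M$, with $\rho_0=1$ and $\rho_j=\sqrt M$ for $j\ge1$. For each $j\ge1$ there are three relays, whose channels are listed below in terms of a large parameter $t\ge M$.

We use $d=M$. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis. Let $P_j$ swap coordinates $1$ and $j$, and put $\Pi_j=(I-\mathbf e_1\mathbf e_1^T)P_j$.

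| Relay $n$ | Channel from device $j$ | Channel from device $0$ | $\Gamma_n$ | $V_n$ |
|---|---|---|---|---|
| $(j,1)$ | $\sqrt M\,t$ | $0$ | $2M^3$ | $t^{-1}\Pi_j$ |
| $(j,2)$ | $t^4$ | $0$ | $2M$ | $t^{-1}\mathbf e_1\mathbf e_j^T$ |
| $(j,3)$ | $t^3$ | $t$ | $2M$ | $t^{-1}\mathbf e_j\mathbf e_j^T$ |

Set $C_1=0$, $A_{k,2}=0$, $B_n=f_n^{-1}C_2^{-1}V_n$, and
$$C_2=\operatorname{diag}(M^{-1/2},M^{-1},\dots,M^{-1}),\qquad A_{0,1}=I,\qquad A_{j,1}=\Pi_j^T+\sqrt M\,t^{-3}\mathbf e_j\mathbf e_1^T .$$
The device power constraints hold, and $E_0=0$. The three products $V_ng_{jn}A_{j,1}$ for device $j$ are
$$\sqrt M\,(I-\mathbf e_1\mathbf e_1^T),\qquad \sqrt M\,\mathbf e_1\mathbf e_1^T,\qquad \sqrt M\,t^{-1}\mathbf e_j\mathbf e_1^T .$$
Thus $E_j\to0$ and $V_n\to0$ as $t\to\infty$.

The power of relay $n$, multiplied by $\Gamma_n$, equals
$$\sum_k\|C_2^{-1}V_ng_{kn}A_{k,1}\|^2+\|C_2^{-1}V_n\|^2 .$$
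For the three types of relay, its limit is at most $M^3$, $M$, and $M$, respectively. So (3) holds for large $t$. The MSE tends to $\|C_2\|^2<2/M^2$, and hence $e_{\rm lin}\le2/M^2$ for large $t$.

Now suppose $(\nu,\mathbf x)$ is feasible with $\nu<1/4$. Device $0$ is served, so $x_{(j,3)}\ge2/(Mt^2)$ for some $j$. Relay $(j,3)$ then contributes at least $2t^4/M$ to $Y_j$. Relay $(j,1)$ contributes at most $Mt^2$, because $x_{(j,1)}\le1$. Its share of device $j$ is therefore at most $1/2$.

Device $j$ is served, so its shares sum to one. One of the relays $(j,2)$ and $(j,3)$ thus has share at least $1/4$. That relay has load at least $M/4$ and cost at least $1/4$, a contradiction. Hence $\nu^\star\ge1/4\ge N^2e_{\rm lin}/72$.

**Part 2.** Take one device of unit weight, with $g_{1n}=2\sqrt N$ and $\Gamma_n=2$ for all $n$. If the device is served, some relay has share at least $1/N$ and hence cost at least $1/N$. So $\nu^\star\ge1/N$.

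Consider the scalar design with $A_{1,1}=1$, $C_1=0$, $C_2^2=3/(4N^2)$, and $V_n=1/(2N^{3/2})$. It has $E_1=0$, and each relay uses power $\frac23\left(1+\frac1{4N}\right)\le1$. Its MSE is $1/N^2$.

**Part 3.** Take $K=2^N$ devices of unit weight, and let $\Gamma_n=K+1$. In the first network, every $g_{kn}=1$. The scalars $A_{k,1}=1$, $C_1=0$, and $V_n=C_2=1/N$ satisfy (3) and give MSE at most $2/N$.

In the second network, the vectors $(g_{kn})_n$ run through $\{-1,1\}^N$. For any linear scheme, put $v^2=\sum_n\|V_n\|^2$. The average of $\|\sum_nV_ng_{kn}\|^2$ over $k$ equals $v^2$, so some device has $\|\sum_nV_ng_{kn}\|\le v$. Taking the expected normalized trace in (1) and applying Cauchy–Schwarz gives $\|E_k\|\ge(1-v)_+$ for this device. The MSE is therefore at least $(1-v)_+^2+v^2\ge1/2$. ∎
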